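\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\EE}{\mathbb{E}}

\title{Online Row Sampling with Revisable Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online row sampling algorithm sees the rows of an $n\times d$ matrix $A$ in order and must keep or discard each one on arrival. Cohen, Musco and Pachocki showed that multiplicative error $\eps$ and additive error $\delta$ cost $\Theta(d\log(\eps\norm{A}_2^2/\delta)/\eps^2)$ rows when $\eps\gtrsim 1/\sqrt d$ and $\eps\norm{A}_2^2\gtrsim\delta$. Their lower bound uses a second restriction: the weight of a kept row is also fixed on arrival.

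We determine the cost of online selection without that restriction. For $d\ge2$, $0\le\eps\le1/16$ and a norm bound $\norm{A}_2^2\le\Lambda$ with $\Lambda\ge48\delta>0$, the optimal expected number of rows is
\[
\Theta\!\left(\frac{d}{\eps_*^2}\log\Big(1+\frac{\eps_*\Lambda}{\delta}\Big)\right),
\qquad \eps_*=\max\Big\{\eps,\ \frac{\delta}{\Lambda},\ \frac1{\sqrt d}\Big\}.
\]
Down to relative accuracy $1/\sqrt d$, arbitrary nonnegative reweighting therefore saves only a constant factor. Beyond that point, the multiplicative error can be removed entirely at no further cost. The algorithm that does so is deterministic, and it suffices to let each weight move by one percent. For integer matrices, a variant reproduces $A^TA$ \emph{exactly} after every row and keeps $O(d^2\log(2+\norm{A}_F^2/d^2))$ rows, which is optimal in the worst case once $\norm{A}_F^2\ge d^2$.
\end{abstract}

\section{Introduction}

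\subsection{Background}

Let $A$ have rows $a_1,\dots,a_n\in\mathbb{R}^d$. A row sample $\tilde A$ consists of rows $\sqrt{w_i}\,a_i$, for $i$ in a set $S$ and weights $w_i\ge0$. We call it an \emph{$(\eps,\delta)$-approximation} of $A$ if
\begin{equation}\label{eq:approx}
(1-\eps)A^TA-\delta I\ \preceq\ \tilde A^T\tilde A\ \preceq\ (1+\eps)A^TA+\delta I .
\end{equation}
Such a sample can replace $A$ in least squares problems. For the incidence matrix of a graph and $\delta=0$, it is a spectral sparsifier.

Two theorems govern the offline problem. Batson, Spielman and Srivastava \cite{BSS} give an $(\eps,0)$-approximation with $O(d/\eps^2)$ rows. Carath\'eodory's theorem, applied to the matrices $a_ia_i^T$, gives $\tilde A^T\tilde A=A^TA$ with $d(d+1)/2$ rows. So the offline cost stops growing at $\eps\approx1/\sqrt d$.

\subsection{Online Selection and Online Weights}

Cohen, Musco and Pachocki \cite{CMP} introduced the online problem, in which the decision to keep a row is immediate and final. Their algorithm \textsc{Online-BSS} is an online counterpart of the first theorem, losing a factor $\log(\eps\norm{A}_2^2/\delta)$. Later work gave deterministic algorithms \cite{BDM}, extensions to $\ell_p$ \cite{WY23}, and an analysis of online leverage score sampling on adaptive streams \cite{GKPZZ}. The row bounds in all of these papers grow at least as fast as $1/\eps^2$.

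The second theorem has streaming versions, which hold $O(d^2)$ rows and reproduce $A^TA$ exactly \cite{NJF,MJF}. These may exchange a stored row at every step. We know of no earlier version that makes its selections irrevocably.

An online algorithm can commit to two things: which rows it keeps, and how it weights them. In \cite{CMP} it commits to both, and the lower bound there needs both. The hard input is a sequence of complete graphs with doubling weights. An algorithm that may revise weights handles this input by sparsifying the first graph and rescaling the result, with no logarithmic loss. Yet the two commitments are different in kind. Keeping a row may mean storing a record or paying for a measurement, whereas a weight is one number. We ask how far the bounds of \cite{CMP} can be improved when only the selection is final.

\subsection{Our Results}

We answer this question up to constant factors, for $d\ge2$, $\eps\le1/16$ and a norm bound $\Lambda\ge48\delta>0$ (Theorem~\ref{thm:main}). The answer has two halves.

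The first is a lower bound that survives reweighting (Theorem~\ref{thm:lower}). When $\max\{\eps,\delta/\Lambda\}\ge1/\sqrt d$, \textsc{Online-BSS} remains optimal among algorithms that choose all their weights after the stream ends. The hard input has two nonzero entries per row, and their ratio changes from phase to phase so that old rows cannot stand in for new ones. Since deleting a row amounts to giving it weight zero, the bound also applies to the total number of rows ever stored by a pruning algorithm such as that of \cite{KL}. The same counting argument shows that simple unweighted graphs on $d$ vertices require $\Omega(d\log(\eps^2d)/\eps^2)$ edges for $4/\sqrt d\le\eps\le1/16$.

The second half is an online counterpart of Carath\'eodory's theorem. We give a deterministic algorithm that achieves \eqref{eq:approx} with $\eps=0$ and keeps
\[
O\!\left(d^2\log\Big(2+\frac{\norm{A}_2^2}{\delta\sqrt d}\Big)\right)
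\]
rows (Theorem~\ref{thm:revise}). It announces a weight for each row it keeps, and never departs from that weight by more than one percent, or any other fixed fraction. This small freedom gives an exponential saving. With fixed weights and $\eps=0$, already $d=1$ requires $\Omega(\Lambda/\delta)$ rows: if every row equals $\sqrt{3\delta}$, no single output is valid for two different prefixes.

For integer matrices we remove the additive error as well (Theorem~\ref{thm:exact}). Applied to an integer matrix $[A,y]$, this gives an online sample on which $\norm{Ax-y}_2^2$ is exactly right for every $x$, after every row. The method also selects $O(k\log(2+nB))$ points from a stream of $n$ points in $\{-B,\dots,B\}^k$ so that the running mean always lies in their convex hull (Corollary~\ref{cor:hull}).

Several ingredients come from earlier work. Charging kept rows to the growth of a determinant is the method of \cite{CMP}. Related volume arguments appear in cutting plane methods \cite{Vaidya} and in streaming coresets for convex hulls \cite{MMO}, and integrality is used to bound such determinants in \cite{WY22}. Our potential is a regularized form of the extremal problem that defines $\ell_1$ Lewis weights \cite{Lewis,CP}; see \cite{LS} for barriers built from Lewis weights. What is new is to apply it to the \emph{unused freedom} in the weights and in the error, and to enlarge that freedom by a step backwards whenever a row is kept.

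\section{Overview}\label{sec:overview}

An \emph{online selection algorithm} reads the rows in order, without knowing $n$, and keeps or discards each on arrival. When the stream ends it assigns nonnegative weights to the kept rows. It is charged for every kept row, even one whose final weight is zero. Its time and memory are unrestricted. Let $N(d,\eps,\delta,\Lambda)$ be the infimum of the worst-case expected number of kept rows, over randomized algorithms that satisfy \eqref{eq:approx} with probability at least $1/2$ on each fixed input with $\norm{A}_2^2\le\Lambda$. We write $A_t$ for the first $t$ rows of $A$.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $0\le\eps\le1/16$ and $\Lambda\ge48\delta>0$. With $\eps_*=\max\{\eps,\delta/\Lambda,1/\sqrt d\}$,
\[
N(d,\eps,\delta,\Lambda)=\Theta\!\left(\frac d{\eps_*^2}\log\Big(1+\frac{\eps_*\Lambda}\delta\Big)\right),
\]
where the implied constants are absolute.
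\end{theorem}

At moderate accuracy we use the following known upper bound.

\begin{theorem}[{\cite[Theorems 2.2 and 4.1]{CMP}}]\label{thm:cmp}
For $\eps\in(0,1)$ and $\delta>0$, \textsc{Online-BSS} always returns an $(\eps,\delta)$-approximation, and keeps $O(d\log(2+\eps\norm{A}_2^2/\delta)/\eps^2)$ rows in expectation.
\end{theorem}

At high accuracy we use a new algorithm, shown in Figure~\ref{fig:alg}.

\begin{theorem}\label{thm:revise}
Let $\delta>0$ and $\gamma\in(0,1]$. The deterministic algorithm \textsc{Online-Revise} announces a weight $\bar w_i>0$ when it keeps row $i$. After each row $t$, it holds weights $w_i\in((1-\gamma)\bar w_i,(1+\gamma)\bar w_i)$ on its kept set $S$ such that
\[
\Big\|A_t^TA_t-\sum_{i\in S}w_ia_ia_i^T\Big\|_2<\delta
\qquad\text{and}\qquad
|S|=O\!\left(\frac{d^2}{\gamma^2}\log\Big(2+\frac{\norm{A_t}_F^2}{d^{3/2}\delta}\Big)\right).
\]
\end{theorem}

The algorithm needs no bound on $n$ or on the norm of $A$. Being deterministic, it also works when the rows are chosen adaptively.

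\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Theorem~\ref{thm:lower}(1). For the upper bound, note that $\eps_*\Lambda/\delta\ge1$. If $\eps_*=1/\sqrt d$, apply Theorem~\ref{thm:revise} with $\gamma=1/100$ and $\norm{A}_F^2\le d\Lambda$. If $\eps_*=\eps$, apply Theorem~\ref{thm:cmp}. If $\eps_*=\delta/\Lambda$, apply Theorem~\ref{thm:cmp} with parameters $(\eps_*/2,\delta/2)$, which gives an error of norm at most $\eps_*\Lambda/2+\delta/2=\delta$.
\end{proof}

We now describe the algorithm. It works in the space $\EE$ of symmetric $d\times d$ matrices with inner product $\tr(XY)$, whose dimension is $r=d(d+1)/2$. Row $a_i$ becomes the vector $v_i=a_ia_i^T\in\EE$, of length $\norm{a_i}_2^2$. Calligraphic letters denote maps, $\cI$ is the identity on $\EE$, a star denotes the adjoint, and $xy^*$ is the operator $z\mapsto\langle y,z\rangle x$.

\paragraph{The state.}
Each kept row has a position $\theta_i\in(-1,1)$ and current weight $w_i=\bar w_i(1+\gamma\theta_i)$. The error is $\delta\Theta$, for a symmetric matrix $\Theta$ with $\norm{\Theta}_2<1$. The state \emph{represents} the matrix
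\[
R=\sum_{i\in S}w_iv_i+\delta\Theta ,
\]
and after row $t$ we will have $R=A_t^TA_t$. We measure the remaining freedom in weight $i$ by a vector $b_i$, and that in the error by an operator $\cV$:
\begin{equation}\label{eq:freedom}
b_i=\gamma\bar w_i(1-\theta_i^2)\,v_i,\qquad
\cV(X)=\rho\,C^{1/2}XC^{1/2},\qquad\text{where } C=I-\Theta^2,\quad\rho=\frac{\delta}{\sqrt d}.
\end{equation}
These are combined in the \emph{Lewis operator}, the unique positive definite solution (Lemma~\ref{lem:lewis}) of
\begin{equation}\label{eq:lewis}
\cH=\cV\cV^*+\sum_{i\in S}\frac{b_ib_i^*}{\langle b_i,\cH^{-1}b_i\rangle^{1/2}} .
\end{equation}
Put $\cT=\cH^{-1/2}$, $\cW=\cT\cV$, $\sigma_i=\norm{\cT b_i}$ and $x_i=\cT b_i/\sigma_i$. Then \eqref{eq:lewis} reads
\begin{equation}\label{eq:iso}
\cW\cW^*+\sum_{i\in S}\sigma_ix_ix_i^*=\cI .
\end{equation}

\paragraph{A step.}
Given a nonzero $v\in\EE$, define
\begin{equation}\label{eq:dir}
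\ell=\norm{\cT v},\qquad x=\cT v/\ell,\qquad u_i=\langle x_i,x\rangle,\qquad U=\cW^*x/\sqrt d .
\end{equation}
The operation $\textsc{Move}(s)$ is
\[
\theta_i\leftarrow\theta_i+s\,u_i(1-\theta_i^2)\quad(i\in S),\qquad
\Theta\leftarrow\Theta+s\,C^{1/2}UC^{1/2}.
\]
We will see that it adds exactly $(s/\ell)v$ to $R$. For a symmetric matrix $Y$, let $\cL_Y(X)=(YX+XY)/2$. The \emph{slope} of the step is
\begin{equation}\label{eq:slope}
g=-2\sum_{i\in S}\sigma_i\theta_iu_i-\tr\big(\cW\,\cL_{\Theta U+U\Theta}\,\cW^*\big).
\end{equation}
It measures the first-order effect of the step on a logarithmic volume of the remaining freedom. If $g$ is large, we absorb some of the incoming row into the existing state, and the volume grows. Otherwise a step backwards costs little volume. We take that step and keep the row, with enough extra weight to compensate. The freedom in the new weight more than pays for the step.

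\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{6in}
$\textsc{Online-Revise}(A,\delta,\gamma)$, for $\delta>0$ and $\gamma\in(0,1]$.
\begin{enumerate}
\item Set $h:=\gamma/220$, $S:=\emptyset$, $\Theta:=0$.
\item For each nonzero row $a_t$, set $v:=a_ta_t^T$ and $\mu:=1$. While $\mu>0$:
\begin{enumerate}
\item Compute \eqref{eq:dir} and \eqref{eq:slope} in the current state.
\item If $g\ge\gamma/2$, let $s:=\min\{h,\mu\ell\}$, perform $\textsc{Move}(s)$, and set $\mu:=\mu-s/\ell$.
\item Otherwise perform $\textsc{Move}(-h)$, add $t$ to $S$ with $\bar w_t:=\mu+h/\ell$ and $\theta_t:=0$, and set $\mu:=0$.
\end{enumerate}
\item Return the rows $\sqrt{\bar w_i(1+\gamma\theta_i)}\,a_i$ for $i\in S$.
\end{enumerate}
\end{minipage}}
\caption{Online selection with revisable weights}
\label{fig:alg}
\end{figure}

Section~\ref{sec:analysis} analyzes this algorithm. Section~\ref{sec:exact} gives the exact variant and a polynomial-time implementation of both. Section~\ref{sec:lower} proves the lower bounds.

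\section{Analysis of the Selection Scheme}\label{sec:analysis}

We first define the potential. Let $\EE$ be any Euclidean space of dimension $r$. Let $\cV$ be an operator on $\EE$, and let $(b_i)$ be finitely many nonzero vectors that, together with the range of $\cV$, span $\EE$. Set
\[
\Phi=\sup\Big\{\log\Big|\det\Big(\cV\cZ+\sum_ib_iz_i^*\Big)\Big|-\frac12\norm{\cZ}_F^2\Big\},
\]
where the supremum is over operators $\cZ$ and vectors $z_i$ with $\norm{z_i}\le1$. The next lemma adapts standard facts about Lewis weights. The contraction argument is that of Cohen and Peng \cite{CP}.

\begin{lemma}\label{lem:lewis}
\leavevmode
\begin{enumerate}
\item Equation \eqref{eq:lewis} has a unique positive definite solution, and $\Phi=\frac12\log\det\cH-\frac12\norm{\cW}_F^2$.
\item $\Phi\le r\log\beta$, where $\beta=\norm{\cV}_2+\frac1r\sum_i\norm{b_i}$.
\item Let $0<\lambda\le1$. If each $b_i$ is multiplied by a factor $\lambda_i\ge\lambda$, then $\Phi$ decreases by at most $r\log(1/\lambda)$.
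\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cF(\cH)$ be the right side of \eqref{eq:lewis}. The map $\cF$ preserves positive definiteness, is monotone in the order $\preceq$, and satisfies $\cF(c\cH)\preceq\sqrt c\,\cF(\cH)$ for $c\ge1$. It therefore contracts by a factor $1/2$ in the complete metric
\[
\operatorname{dist}(\cH,\cH')=\min\{y\ge0:\ e^{-y}\cH\preceq\cH'\preceq e^y\cH\},
\]
and has a unique fixed point.

Let $\cG=\cV\cZ+\sum_ib_iz_i^*$, and let $\cT$ be any positive definite operator. The singular values of $\cT\cG$ sum to at most $\norm{\cT\cV}_F\norm{\cZ}_F+\sum_i\norm{\cT b_i}$. Applying $\log y\le y-1$ to each of them gives
\begin{equation}\label{eq:dual}
\Phi\le\frac12\norm{\cT\cV}_F^2+\sum_i\norm{\cT b_i}-r-\log\det\cT .
\end{equation}
For $\cT=\cH^{-1/2}$, the trace of \eqref{eq:iso} shows that the right side is $\frac12\log\det\cH-\frac12\norm{\cW}_F^2$. The choice $\cZ=\cW^*$, $z_i=x_i$ has $\cT\cG=\cI$ and attains this value. This proves (1).

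For (2), take $\cT=\cI/\beta$ in \eqref{eq:dual} and use $\norm{\cV}_F^2/\beta^2\le r\norm{\cV}_2/\beta$. For (3), replace $z_i$ by $(\lambda/\lambda_i)z_i$ and $\cZ$ by $\lambda\cZ$.
\end{proof}

From now on $\Phi$ is evaluated at \eqref{eq:freedom}. The main estimate is that the second-order loss in a step is bounded independently of $d$ and $|S|$.

\begin{lemma}\label{lem:step}
Let $|s|\le1/220$. Then $\textsc{Move}(s)$ preserves $|\theta_i|<1$ and $\norm{\Theta}_2<1$, and adds $(s/\ell)v$ to $R$. Let $0\le\tau\le|s|$, and if $\tau>0$ suppose that a vector $cv$ with $c\ge\tau/\ell$ is then appended to the list $(b_i)$. The resulting potential $\Phi'$ satisfies
\[
\Phi'\ge\Phi+gs+\tau-55s^2 .
\]
\end{lemma}

\begin{proof}
The change in $R$ is $s\big(\sum_iu_ib_i+\cV\cW^*x\big)$. By \eqref{eq:iso} its image under $\cT$ is $sx$, so it equals $(s/\ell)v$. Also by \eqref{eq:iso},
\begin{equation}\label{eq:unit}
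\sum_i\sigma_iu_i^2+d\norm{U}_F^2=1 .
\end{equation}

\emph{The new state.} Since $\Theta$ commutes with $C$, expanding the squares gives
\begin{align*}
1-\theta_i'^2&=(1+k_i)(1-\theta_i^2), & k_i&=-2s\theta_iu_i-s^2u_i^2(1-\theta_i^2),\\
C'&=C^{1/2}(I+J)C^{1/2}, & J&=-s(\Theta U+U\Theta)-s^2UCU .
\end{align*}
As $|u_i|\le1$ and $\norm{U}_F\le1$, we have $|k_i|\le3|s||u_i|<1$ and $\norm{J}_F\le3|s|\norm{U}_F<1$. Hence $|\theta_i'|<1$ and $C'\succ0$, that is, $\norm{\Theta'}_2<1$. Moreover $b_i'=(1+k_i)b_i$, and \eqref{eq:unit} gives
\begin{equation}\label{eq:small}
\sum_i\sigma_ik_i^2\le9s^2,\qquad d\norm{J}_F^2\le9s^2 .
\end{equation}

\emph{A lower bound for $\Phi'$.} Let $P=(I+J)^{1/2}$ and $\cK(X)=PXP-X$. By the polar decomposition, $C^{1/2}P=C'^{1/2}Q$ for an orthogonal matrix $Q$. The operator $\cQ(X)=QXQ^T$ is orthogonal on $\EE$, and $\cV'\cQ=\cV(\cI+\cK)$. In the definition of $\Phi'$, choose $\cZ=\cQ\cW^*$ and $z_i=x_i$, and choose $\tau x/(c\ell)$ for the appended vector if there is one. The resulting operator $\cG'$ satisfies $\cT\cG'=\cI+\Delta$, where
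\[
\Delta=\cW\cK\cW^*+\sum_ik_i\sigma_ix_ix_i^*+\tau xx^*
\]
is self-adjoint. Since $\norm{\cZ}_F=\norm{\cW}_F$, Lemma~\ref{lem:lewis}(1) gives
\begin{equation}\label{eq:gain}
\Phi'-\Phi\ge\log|\det(\cI+\Delta)| .
\end{equation}

\emph{The operator $\cK$.} Let $\nu_1,\dots,\nu_d$ be the eigenvalues of $J$. The operators $\cK$ and $\cL_J$ have a common orthonormal eigenbasis indexed by pairs $p\le q$. Their eigenvalues are, respectively,
\[
\sqrt{(1+\nu_p)(1+\nu_q)}-1\qquad\text{and}\qquad(\nu_p+\nu_q)/2 .
\]
The first lies between $\nu_p$ and $\nu_q$, and each index occurs in $d$ pairs. So $\norm{\cK}_F^2\le d\norm{J}_F^2\le9s^2$. The second exceeds the first by $\frac12(\sqrt{1+\nu_p}-\sqrt{1+\nu_q})^2$, which is at most $\frac12(\nu_p-\nu_q)^2$ because $\norm{J}_2\le3/220$. So
\[
\cL_J-\cK\succeq0,\qquad\tr(\cL_J-\cK)\le\frac d2\norm{J}_F^2\le\frac92s^2 .
\]
In the same way, $\cL_{UCU}\succeq0$ and $\tr\cL_{UCU}=\frac{d+1}2\tr(UCU)\le d\norm{U}_F^2$.

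\emph{The trace and norm of $\Delta$.} By \eqref{eq:iso}, $\norm{\cW}_2\le1$. Substituting the formulas for $J$ and $k_i$, and using \eqref{eq:slope} and \eqref{eq:unit}, we get
\[
\tr\Delta\ \ge\ gs+\tau-s^2\Big(d\norm{U}_F^2+\sum_i\sigma_iu_i^2\Big)-\frac92s^2\ =\ gs+\tau-\frac{11}2s^2 .
\]
Next, $k_ik_j\le(k_i^2+k_j^2)/2$, together with \eqref{eq:iso} and \eqref{eq:small}, gives
\[
\Big\|\sum_ik_i\sigma_ix_ix_i^*\Big\|_F^2
\le\sum_i\sigma_ik_i^2\sum_j\sigma_j\langle x_i,x_j\rangle^2
\le\sum_i\sigma_ik_i^2\le9s^2 .
\]
Thus $\norm{\Delta}_F\le3|s|+3|s|+\tau\le7|s|<1/2$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, the right side of \eqref{eq:gain} is at least $\tr\Delta-\norm{\Delta}_F^2\ge gs+\tau-55s^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:revise}]
By Lemma~\ref{lem:step}, between iterations of the loop for row $t$ we have
\[
R=A_{t-1}^TA_{t-1}+(1-\mu)a_ta_t^T,\qquad0\le\mu\le1,
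\]
with $|\theta_i|<1$ and $\norm{\Theta}_2<1$. This gives the claims about the weights and the error, provided the loop ends.

For $|s|\le h$ we have $55s^2\le\gamma|s|/4$. So step (b) raises $\Phi$ by at least $\gamma s/2-\gamma s/4\ge0$. Step (c) appends the vector $\gamma\bar w_tv$, and $\gamma\bar w_t\ge\gamma h/\ell$. Lemma~\ref{lem:step} with $s=-h$ and $\tau=\gamma h$ shows that it raises $\Phi$ by at least
\[
-\gamma h/2+\gamma h-\gamma h/4=\gamma h/4 .
\]
Call a step \emph{full} if $|s|=h$. Every full step raises $\Phi$ by at least $\gamma h/4=\gamma^2/880$. Every step that keeps a row is full, and a step that is not full ends the loop.

It remains to bound the range of $\Phi$. Initially $\cV=\rho\cI$, and the choice $\cZ=\cI$ gives $\Phi\ge r\log\rho-r/2$. Later, $1-\theta_i^2\le2(1-|\theta_i|)\le2(1+\gamma\theta_i)$ implies
\begin{equation}\label{eq:mass}
\sum_i\norm{b_i}\le2\gamma\sum_iw_i\norm{v_i} .
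\end{equation}
Here $\sum_iw_i\norm{v_i}=\tr(R-\delta\Theta)\le\norm{A_t}_F^2+d\delta$. Using $\norm{\cV}_2\le\rho$ and $r\ge d^2/2$ in Lemma~\ref{lem:lewis}(2), we obtain
\[
\Phi\le r\log\beta\le r\log\rho+r\log\Big(5+\frac{4\norm{A_t}_F^2}{d^{3/2}\delta}\Big).
\]
So the number of full steps on the first $t$ rows is at most
\[
\frac{880\,r}{\gamma^2}\left(\frac12+\log\Big(5+\frac{4\norm{A_t}_F^2}{d^{3/2}\delta}\Big)\right).
\]
This proves both termination and the bound on $|S|$.
\end{proof}

\section{Exact Selection and Implementation}\label{sec:exact}

The additive error gave the potential a finite starting value. For integer inputs, a Gram determinant can play this role.

\begin{theorem}\label{thm:exact}
Let $\gamma\in(0,1]$. There is a deterministic online selection algorithm that, for every integer matrix $A$ and after each row $t$, holds positive weights with
\[
\sum_{i\in S}w_ia_ia_i^T=A_t^TA_t
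\qquad\text{and}\qquad
|S|=O\!\left(\frac{d^2}{\gamma^2}\log\Big(2+\frac{\norm{A_t}_F^2}{d^2}\Big)\right).
\]
Each weight stays within a factor $1\pm\gamma$ of its announced value.
\end{theorem}

\begin{proof}
We describe the algorithm for any stream of vectors $v_t$ in a Euclidean space whose inner products are all integers. Let $\EE$ be the span of the kept vectors, and $r$ its current dimension. If $v_t\notin\EE$, keep it with $\bar w_t=1$ and $\theta_t=0$. If $v_t$ is a nonzero vector in $\EE$, run the loop of Figure~\ref{fig:alg} inside $\EE$, with $\cV=0$ and all terms involving $\Theta$ or $U$ omitted. Lemma~\ref{lem:step} holds with the same proof. So $\sum_iw_iv_i$ equals the sum of the stream after each arrival, no step of the loop lowers $\Phi$, and each full step raises it by at least $\gamma^2/880$.

Set $\Phi=0$ when $\EE=\{0\}$. Suppose that $v_t\notin\EE$, and let $y$ be its component orthogonal to $\EE$. Extend an optimal choice of the $z_i$ by $z_t=y/\norm{y}$. The new operator is block triangular, so $\Phi'\ge\Phi+\log(\gamma\norm{y})$. The product of the $r$ values of $\norm{y}^2$ seen so far is the Gram determinant of $r$ independent input vectors. This is a positive integer, so it is at least $1$.

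Suppose that $\sum_iw_i\norm{v_i}\le F$ throughout. After $q$ full steps, Lemma~\ref{lem:lewis}(2) and \eqref{eq:mass} give
\[
r\log\gamma+\frac{q\gamma^2}{880}\ \le\ \Phi\ \le\ r\log\beta\ \le\ r\log\frac{2\gamma F}r .
\]
Hence every loop ends, and
\begin{equation}\label{eq:exactcount}
|S|\le r+q\le r+\frac{880\,r}{\gamma^2}\log\Big(1+\frac{2F}r\Big).
\end{equation}
The right side increases with $r$. For $v_i=a_ia_i^T$ we have $r\le d(d+1)/2$ and $\sum_iw_i\norm{v_i}=\tr R\le\norm{A_t}_F^2$, which gives the theorem.
\end{proof}

\begin{corollary}[Online Carath\'eodory theorem]\label{cor:hull}
From a stream of $n$ points in $\{-B,\dots,B\}^k$, where $B\ge1$, one can deterministically select $O(k\log(2+nB))$ points on arrival so that the mean of every prefix lies in the convex hull of the points selected from that prefix.
\end{corollary}

\begin{proof}
Append a coordinate equal to $1$ to each point, and run the algorithm above with $\gamma=1$. The last coordinate forces the weights to sum to $t$ after point $t$, and to at most $n$ throughout. Apply \eqref{eq:exactcount} with $r\le k+1$ and $F=nB\sqrt{k+1}$.
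\end{proof}

So far we have assumed that \eqref{eq:lewis} is solved exactly. An approximate solution suffices, even for the exact algorithm.

\begin{lemma}\label{lem:time}
The guarantees of Theorems~\ref{thm:revise} and~\ref{thm:exact} can be achieved with $n\cdot\mathrm{poly}(d,m,\log n)$ real arithmetic operations, comparisons and scalar square roots, where $m$ is the stated bound on $|S|$ at $t=n$.
\end{lemma}

\begin{proof}
In the $j$th step overall, let $\eta=1/(100rj^2)$. Iterate $\cF$ until two consecutive iterates $\cH_0$ and $\cH_1=\cF(\cH_0)$ are at distance at most $\eta$. Put
\[
\lambda_i=\left(\frac{\langle b_i,\cH_1^{-1}b_i\rangle}{\langle b_i,\cH_0^{-1}b_i\rangle}\right)^{1/2}\in[e^{-\eta/2},e^{\eta/2}] .
\]
Then $\cH_1$ is the exact Lewis operator of $\cV$ and the vectors $\hat b_i=\lambda_ib_i$. Compute \eqref{eq:dir} and \eqref{eq:slope} for this system, and update $\theta_i$ using $\lambda_iu_i$ in place of $u_i$. The state stays feasible, and $R$ still changes by exactly $(s/\ell)v$.

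The proof of Lemma~\ref{lem:step} bounds the change in potential when $\hat b_i$ is replaced by $(1+k_i)\hat b_i$. The true vectors before and after the step differ from these by scalar factors $1\pm O(\eta)$. By Lemma~\ref{lem:lewis}(3), the extra loss is $O(r\eta)=O(1/j^2)$. Its sum over all steps is $O(1)$. So the row bounds are unchanged up to constants, and there are $n+O(m)$ steps.

Start each iteration at $(r\beta)^2\cI$. Equation \eqref{eq:lewis} gives $\norm{\cH}_2\le\norm{\cV}_2^2+\norm{\cH}_2^{1/2}\sum_i\norm{b_i}$, so $\cH\preceq(r\beta)^2\cI$. Also $\log\det\cH\ge2\Phi$. The starting distance from $\cH$ is therefore at most $2r\log r+2(r\log\beta-\Phi)$, which is $O(r\log r+m)$ by the bounds on $\beta$ and $\Phi$ in the two proofs. Hence $O(\log(2dmn))$ applications of $\cF$ suffice.

Finally, no matrix square root is needed. The numbers $\ell,\sigma_i,u_i$ come from inner products with the inverse of the Lewis operator $\cH$ in use. The direction of $\Theta$ is $\dot\Theta=C^{1/2}UC^{1/2}=\rho\,C(\cH^{-1}v)C/(\ell\sqrt d)$. With $Y=\Theta\dot\Theta+\dot\Theta\Theta$, the trace in \eqref{eq:slope} is that of the operator $X\mapsto\frac{\rho^2}2\cH^{-1}(YXC+CXY)$.
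\end{proof}

\section{Matching Lower Bound}\label{sec:lower}

We now show that the row counts above cannot be improved, even if the weights may be revised without limit.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $0\le\eps\le1/16$. In each setting below, every online selection algorithm that succeeds with probability at least $1/2$ on each input keeps the stated number of rows in expectation on some input.
\begin{enumerate}
\item For $(\eps,\delta)$-approximation of matrices with $\norm{A}_2^2\le\Lambda$, where $\Lambda\ge48\delta>0$, it keeps $\Omega(d\log(1+\eps_*\Lambda/\delta)/\eps_*^2)$ rows.
\item For $(\eps,0)$-approximation of integer matrices with $\norm{A}_F^2\le F$, where $F\ge d^2$, it keeps $\Omega(\min\{d^2,d/\eps^2\}\log(2+F/d^2))$ rows.
\item For $(\eps,0)$-approximation of incidence matrices of simple unweighted graphs on $d$ vertices, where $\eps\ge4/\sqrt d$, it keeps $\Omega(d\log(\eps^2d)/\eps^2)$ rows.
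\end{enumerate}
\end{theorem}

Here division by zero gives $\infty$. Part (2) with $\eps=0$ matches Theorem~\ref{thm:exact} for constant $\gamma$. Part (3) is tight when also $\eps\ge d^{-0.49}$. Indeed, the nonzero Laplacian eigenvalues of such a graph lie in $[1/d^2,d]$, and the error of any row sample vanishes on the kernel of the Laplacian. So Theorem~\ref{thm:cmp} with parameters $(\eps/2,\eps/(2d^2))$ gives an $(\eps,0)$-approximation with $O(d\log d/\eps^2)$ edges in expectation.

All three parts use a version of the familiar second moment bound for sparse approximations of a complete graph. Write $\one$ for the all-ones vector, and let
\[
m(p,\eta)=\min\{p^2,p/\eta^2\}/500 .
\]

\begin{lemma}\label{lem:count}
Let $B$ be a $p\times p$ matrix with $\norm{B-\frac zp\one\one^T}_2\le4\eta$, where $0\le z\le4/3$. Suppose that $0\le B'\le B$ entrywise and that the entries of $B'$ sum to at least $p/4$. Then $B'$ has at least $m(p,\eta)$ nonzero entries.
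\end{lemma}

\begin{proof}
If $B'$ has $q$ nonzero entries, then by Cauchy--Schwarz
\[
\frac{p^2}{16q}\le\norm{B'}_F^2\le\norm{B}_F^2\le\Big(\frac43+4\eta\sqrt p\Big)^2\le\frac{256}9\max\{1,\eta^2p\}. \qedhere
\]
\end{proof}

The hard input is as follows. Let $p=\lfloor d/2\rfloor$, and let $e_1,\dots,e_p,f_1,\dots,f_p$ be distinct coordinate vectors. If $d$ is odd we ignore the remaining coordinate. Fix $\alpha>0$. For $l=0,1,\dots$, \emph{phase} $l$ consists of the $p^2$ rows
\[
\alpha\,(2^le_i+8^lf_j),\qquad1\le i,j\le p,
\]
in a fixed order. Let $A^{(k)}$ consist of phases $0,\dots,k$. An old row can be scaled up to contribute as much as a new one to the off-diagonal block of $A^TA$, but it then contributes at least four times as much to the $e$-block. The next lemma turns this into a bound that holds for every choice of weights.

\begin{lemma}\label{lem:phase}
Suppose that $\eps\le\eta\le1/16$ and $0\le\delta\le\eta p\alpha^2$. Every $(\eps,\delta)$-approximation of $A^{(k)}$ uses at least $m(p,\eta)$ rows of phase $k$. Moreover, $\norm{A^{(k)}}_2^2\le\frac83p\alpha^264^k$ and $\norm{A^{(k)}}_F^2\le\frac83p^2\alpha^264^k$.
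\end{lemma}

\begin{proof}
Divide the $e$-coordinates by $\alpha2^k\sqrt p$ and the $f$-coordinates by $\alpha8^k\sqrt p$. A row of phase $l$ becomes $2^{l-k}(e_i+4^{l-k}f_j)/\sqrt p$, and the Gram matrix of the input becomes
\[
M=\begin{pmatrix}xI&\frac zp\one\one^T\\[2pt]\frac zp\one\one^T&yI\end{pmatrix},\qquad
x=\sum_{l=0}^k4^{-l},\quad z=\sum_{l=0}^k16^{-l},\quad y=\sum_{l=0}^k64^{-l}.
\]
All three sums lie in $[1,4/3]$. So $\norm{M}_2\le8/3$ and $\tr M\le8p/3$, and undoing the scaling gives the two norm bounds.

In the new coordinates the Gram matrix of the sample has the form
\[
\tilde M=\sum_q\omega_q\,(e_{i_q}+t_qf_{j_q})(e_{i_q}+t_qf_{j_q})^T,\qquad\omega_q\ge0,
\]
where $t_q=1$ for rows of phase $k$ and $0<t_q\le1/4$ for earlier rows. By \eqref{eq:approx},
\[
\norm{\tilde M-M}_2\le\frac83\eps+\frac{\delta}{p\alpha^2}\le4\eta\le\frac14 .
\]
The trace of the upper left block of $\tilde M$ is therefore $\sum_q\omega_q\le(\frac43+\frac14)p\le2p$.

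Let $B$ be the upper right block of $\tilde M$. Its entries sum to $\sum_q\omega_qt_q=\one^TB\one\ge(z-\frac14)p\ge3p/4$. Earlier rows contribute at most $\frac14\sum_q\omega_q\le p/2$ to this sum. So the contribution $B'$ of phase $k$ has entries summing to at least $p/4$, and $0\le B'\le B$. Each row affects one entry of $B'$, so Lemma~\ref{lem:count} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $A^{(L)}$ is an admissible input and that the hypotheses of Lemma~\ref{lem:phase} hold. For $k\le L$, the input $A^{(k)}$ is also admissible, and the algorithm makes the same selections on it as on the first $k+1$ phases of $A^{(L)}$. It succeeds on $A^{(k)}$ with probability at least $1/2$. So it keeps at least $m(p,\eta)/2$ rows of phase $k$ in expectation, and at least
\begin{equation}\label{eq:total}
(L+1)\,m(p,\eta)/2
\end{equation}
rows of $A^{(L)}$ in expectation.

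For (1), let $\eta=\max\{\eps,3\delta/\Lambda,1/(16\sqrt d)\}$. Then $\eta\le1/16$ and $\eps_*/16\le\eta\le3\eps_*$. Take
\[
\alpha^2=\frac{\delta}{\eta p},\qquad L=\Big\lfloor\log_{64}\frac{\eta\Lambda}{3\delta}\Big\rfloor\ge0 .
\]
Lemma~\ref{lem:phase} gives $\norm{A^{(L)}}_2^2\le\Lambda$. We have $L+1=\Omega(\log(1+\eps_*\Lambda/\delta))$. Since $p\ge d/3$ and $d^2\ge d/\eps_*^2$, we also have $m(p,\eta)=\Omega(d/\eps_*^2)$. Now apply \eqref{eq:total}.

For (2), take $\eta=\eps$, $\alpha=1$ and $L=\lfloor\log_{64}(F/d^2)\rfloor$. The input is integral, $\norm{A^{(L)}}_F^2\le d^264^L\le F$, and \eqref{eq:total} gives the claim.

For (3), let $d'$ be the largest power of two that is at most $d$, and start with $d'$ isolated vertices. For $p=1,2,4,\dots,d'/2$ in turn, pair up the current cliques of size $p$ and insert all edges between the two cliques of each pair. No edge is inserted twice. After phase $p$, the graph consists of $d'/(2p)$ disjoint cliques of size $2p$, and its Laplacian has norm $2p$.

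Consider an $(\eps,0)$-approximation of this graph and one of its cliques. Let $pB$ be the matrix of weights on the edges between the two halves of the clique. Up to sign, this is a block of the approximating Laplacian. So $\norm{B-\frac1p\one\one^T}_2\le2\eps$, and the entries of $B$ sum to at least $(1-2\eps)p$. For $p\ge\eps^{-2}$, Lemma~\ref{lem:count} with $B'=B$ shows that at least $p/(500\eps^2)$ of these edges are used, and all of them belong to phase $p$. Each such phase thus requires $d'/(1000\eps^2)$ of its own edges. There are at least $\log_2(\eps^2d/4)\ge\frac12\log_2(\eps^2d)$ such phases. Summing expectations as in \eqref{eq:total} completes the proof.
\end{proof}

Parts (1) and (2) also hold if $n$ is known in advance, since each $A^{(k)}$ can be padded with zero rows.

\section{Future Work}

Our high-accuracy bounds are optimal for every fixed revision tolerance $\gamma$, but we have not determined the right dependence on $\gamma$ as it tends to zero. The factor $1/\gamma^2$ may be improvable.

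The algorithms also solve linear systems of dimension about $d^2/2$, and Lemma~\ref{lem:time} counts real operations only. It would be useful to bound the bit lengths of the exact weights, and to find an implementation that discards most rows after a test as cheap as estimating a leverage score.

\end{document}
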